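# Optimal Entrainment of Oscillator Ensembles without Averaging or Periodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least mean-square input that gives a common mean frequency to an ensemble of phase oscillators whose natural frequencies fill an interval. The known solution concerns the averaged equation and periodic inputs. We treat the unaveraged equation and all locally square-integrable inputs, assuming that the phase response curve is smooth and has a zero. At every forcing strength, the minimum energy is the convex envelope, in the target frequency, of the minimum over 1:1 periodic waveforms. When finite, it is attained by alternating between at most two such waveforms. For a generic phase response curve and sufficiently small detuning, one periodic waveform is exactly optimal among all inputs, and we compute the first correction to the averaged energy. An example shows that the genericity assumption cannot be dropped. For the sinusoidal phase model and the theta neuron, we obtain optimal inputs in closed form at every detuning.

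## 1. Introduction

An oscillator driven by a rhythmic signal can give up its own frequency and adopt that of the signal. This phenomenon, entrainment, is used to regulate electronic, chemical and biological rhythms [1]. In neural stimulation one input must act on many cells with different natural frequencies, and should use little energy. The usual design method reduces each cell to a phase model, described by a phase response curve (PRC), and averages over the forcing period [2].

Harada, Tanaka, Hankins and Kiss [3] used this method to maximize the locking range at fixed energy. Zlotnik and Li [4] found the minimum-energy waveform that locks a prescribed interval of natural frequencies to a prescribed target. It is either a rescaled PRC or a weighted difference of two shifted PRCs. The theory has since been extended to subharmonic locking [5], other input norms [6], heterogeneous noisy neurons [7], and global convergence objectives [8]. These works concern weak periodic forcing. Stronger periodic inputs have been designed for fast entrainment of one oscillator by phase-amplitude reduction [9]. Without averaging, optimal controls are known for timing the spikes of one phase oscillator [10, 11], and have been studied for steering finite ensembles [12]. These results do not determine the minimum energy for the unaveraged ensemble, or whether a periodic input attains it.

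In this paper, we remove both the averaging and the periodicity assumption from the problem of [4]. For smooth PRCs that have a zero, we prove the following.

1. At every detuning, the minimum energy over all inputs is the convex envelope of the minimum over 1:1 waveforms (Theorem 1).
2. For a generic PRC and small detuning, the optimal 1:1 waveform is unique up to translation and is exactly optimal among all inputs. The solution of [4] is its leading term. When the averaged problem has two solutions, the next term selects one of them (Theorem 2).
3. For an explicit PRC and arbitrarily small detunings, an input of longer period locks the ensemble with strictly less energy than every 1:1 waveform (Theorem 3).
4. For the sinusoidal PRC and the theta neuron, an explicit elliptic function is optimal among all inputs at every detuning (Theorems 4 and 5).

The proof of Theorem 1 adapts the uncrossing argument of Hedlund and of Aubry–Mather theory [13]. A related reduction to periodic solutions in planar optimal control is due to Artstein and Bright [14]. The waveform in Theorem 4 is the single-oscillator control of [10, 11], which we show solves the ensemble problem. The waveform in Theorem 5 is a Lamé potential. Paul and Sutherland [15] obtained this potential from the variational equations for the widest spectral gap at fixed period and second moment, and it is also extremal for a periodic Lieb–Thirring inequality [16]. Our proof of global optimality uses a trace identity for the quasimomentum of Marchenko and Ostrovskii [17].

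Section 2 formulates the problem, and Section 3 treats arbitrary inputs. Section 4 concerns small detuning, and Section 5 gives the example. The explicit controls are derived in Section 6, and Section 7 discusses limitations. Two Fourier computations are placed in the appendices.

## 2. Phase models

Fix $0<\omega_1<\omega_2$. The ensemble of [4] is

$$\dot\psi=\omega+Z(\psi)u,\qquad \omega\in[\omega_1,\omega_2]. \tag{1}$$

Phases are real numbers, and inputs belong to $L^2_{\rm loc}[0,\infty)$. Throughout, $Z$ is $C^\infty$, is $2\pi$-periodic, is not identically zero, and **has a zero**. To include the theta neuron we also consider

$$\dot\psi=f(\psi,\omega)+Z(\psi)u,\qquad \omega\in[\omega_1,\omega_2]. \tag{2}$$

Here $f$ is smooth, positive, $2\pi$-periodic in $\psi$ and nondecreasing in $\omega$. It satisfies $\langle 1/f(\cdot,\omega)\rangle=1/\omega$, where $\langle\cdot\rangle$ is the mean over a period. We write $\psi_1,\psi_2$ for solutions with $\omega=\omega_1,\omega_2$.

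An input *entrains the ensemble to $\Omega$* if $\psi(t)/t\to\Omega$ for every $\omega\in[\omega_1,\omega_2]$. Solutions are monotone in $\omega$ and in the initial phase, so this property does not depend on the initial phases. The energy of an input is

$$\mathcal J[u]=\limsup_{t\to\infty}\frac1t\int_0^t u^2 .$$

For $\Omega>0$, let $\mathcal E(\Omega)$ be the infimum of $\mathcal J$ over all entraining inputs. Let $\mathcal E_{\rm per}(\Omega)$ be the infimum over entraining inputs of period $T=2\pi/\Omega$, which we call *1:1 waveforms*. An empty infimum is $+\infty$.

Under a $T$-periodic input, an oscillator has mean frequency $\Omega$ exactly when it has a locked solution, $\psi(t+T)=\psi(t)+2\pi$. By comparison and the intermediate value theorem, such an input entrains the ensemble if and only if there are solutions with

$$\psi_1(T)-\psi_1(0)\ge2\pi,\qquad \psi_2(T)-\psi_2(0)\le2\pi. \tag{3}$$

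We will use two further facts. First, *a zero $z$ of $Z$ is met at most once, and is crossed upward*. Indeed, $y=\psi-z$ satisfies $\dot y=f+a(t)y$ with $a$ locally integrable, so $y\exp(-\int a)$ is strictly increasing.

Second, put $g(\psi)=\int_0^\psi dx/f(x,\omega_2)$ and $h=\max|Z/f(\cdot,\omega_2)|$. Then $\frac{d}{dt}g(\psi_2)=1+(Z/f)u$, and the Cauchy–Schwarz inequality gives

$$\int_0^\tau u^2\ \ge\ \frac{\big(\tau-g(\psi_2(\tau))+g(\psi_2(0))\big)^2}{h^2\tau}. \tag{4}$$

In particular,

$$\mathcal E_{\rm per}(\Omega)\ge h^{-2}(1-\Omega/\omega_2)^2. \tag{5}$$

One of the constant inputs $\pm1/h$ gives the oscillator $\omega_2$ an equilibrium. All phases then stay bounded, by comparison and the first fact. We regard this constant as the waveform of frequency zero, and set $\mathcal E_{\rm per}(0)=h^{-2}$.

For comparison, we recall the averaged solution for (1). Write

$$Z_\sigma=Z(\cdot+\sigma),\quad Q(\sigma)=\langle ZZ_\sigma\rangle,\quad Q_0=Q(0),\quad Q_*=\min Q=Q(\sigma_*),\quad \Delta\omega_i=\omega_i-\Omega .$$

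The optimal input of [4] is $v_*(\Omega t)$, where

$$v_*=\alpha_0Z_{\sigma_*}-\beta_0Z \tag{6}$$

and $(\alpha_0,\beta_0)$ maximizes

$$-2\alpha\Delta\omega_1+2\beta\Delta\omega_2-(\alpha^2+\beta^2)Q_0+2\alpha\beta Q_*\qquad\text{over }\alpha,\beta\ge0. \tag{7}$$

In Case I of [4] one coefficient vanishes, and in Case II both are positive. That paper assumes $Q_*<0$, which forces $Z$ to have a zero.

## 3. Entrainment by arbitrary inputs

In this section we work with (2), with no restriction on the detuning. We choose the origin of phase so that $Z(0)=0$.

### 3.1. Optimal periodic waveforms

A *pass* is an input on an interval $[0,\tau]$, together with solutions $\psi_1,\psi_2$ such that $\psi_1$ advances by exactly $2\pi$. Its cost is $e=\int_0^\tau u^2$, and its defect is $\delta=\psi_2(\tau)-\psi_2(0)-2\pi$.

Suppose that a sequence of passes has $(\tau_n,e_n,\delta_n)\to(\tau,e,0)$ with $\tau,e$ finite. We claim that

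$$\tau>0,\qquad e\ge\tau\,\mathcal E_{\rm per}(2\pi/\tau). \tag{8}$$

The first inequality follows from (4). For the second, extend the inputs by zero to a common interval and reduce the initial phases modulo $2\pi$. The solutions are uniformly Hölder continuous with exponent $1/2$. Along a subsequence, the inputs converge weakly in $L^2$ and the solutions converge uniformly. The limits solve (2), satisfy (3) with $T=\tau$, and have cost at most $e$. This proves (8).

By (5) and (8), $\mathcal E_{\rm per}$ is lower semicontinuous on $[0,\infty)$, grows superlinearly, and is attained wherever it is finite.

It is finite everywhere if $Z$ has finitely many zeros $0=z_0<\dots<z_n=2\pi$ in a period. To see this, start with $\psi_1=0$ and $\psi_2=z_1/2$. A brief, strong pulse of suitable sign brings both phases close to $z_1$, and a short pause carries both just beyond it. Repeating this puts both in $(2\pi,2\pi+z_1/2)$ before time $T$. For the remaining time, apply a constant input that makes the velocity of $\psi_2$ negative at $2\pi+z_1/2$. Since $\psi_1$ cannot return across $2\pi$, (3) holds.

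We can also describe the optimal waveforms for (1). Let $u$ be one, with locked solutions $\psi_1,\psi_2$, and define the PRCs of the forced oscillators by

$$R_i(t)=Z(\psi_i(t))\exp\Big(-\int_0^tZ'(\psi_i)u\Big).$$

The $L^2$ gradient of $\psi_i(T)$ with respect to $u$ is a positive multiple of $R_i$. The Fritz John multiplier rule for the constraints (3) therefore gives $\gamma u=\alpha R_1-\beta R_2$ on $[0,T]$, with $\gamma,\alpha,\beta\ge0$ not all zero.

If $\gamma=0$, then $\alpha,\beta>0$, so $Z(\psi_1)$ and $Z(\psi_2)$ always have the same sign. If $\{Z>0\}$ or $\{Z<0\}$ is a single nonempty arc of the circle, the two oscillators must then enter and leave that arc simultaneously. This is impossible because $\omega_1<\omega_2$. For such PRCs we may take $\gamma=1$.

### 3.2. A lower bound for every input

Suppose that $a\Omega'+b\le\mathcal E_{\rm per}(\Omega')$ for all $\Omega'\ge0$. We first show that for each $\varepsilon>0$ there is a constant $C$ such that every pass satisfies

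$$e-b\tau-2\pi a\ \ge\ -\varepsilon(1+\tau)-C|\delta|. \tag{9}$$

Since $b\le h^{-2}$, inequality (4) gives $e-b\tau\ge-C_0(1+|\delta|)$ with $C_0$ independent of the pass. If (9) fails with $C=n$ for a pass $(\tau_n,e_n,\delta_n)$, then

$$\varepsilon\tau_n+(n-C_0)|\delta_n|\le C_0+2\pi a .$$

Were this to happen for every $n$, the $\tau_n$ would be bounded and $\delta_n$ would tend to zero. The failure of (9) would also bound $e_n$. A limit point would satisfy $e\le b\tau+2\pi a-\varepsilon$, contradicting (8). This proves (9).

Now let $u$ be any input that entrains the ensemble to $\Omega>0$. Take $\psi_1(0)=0$, let $t_n$ be the time at which $\psi_1=2\pi n$, and put $x_n=\psi_2(t_n)-2\pi n$. Then

$$t_N/N\to2\pi/\Omega,\qquad x_N/N\to0.$$

After translation by $(-2\pi n,-2\pi n)$, the trajectory on $[t_n,t_{n+1}]$ is a pass that crosses the strip $[0,2\pi]\times\mathbb R$ from $(0,x_n)$ to $(2\pi,x_{n+1})$. It stays in the strip because $Z(0)=0$.

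The defects of these $N$ passes need not be small, so we rearrange the passes. If two of them start at heights $y<\tilde y$ and end at heights $y'>\tilde y'$, their paths intersect. Exchange their remaining parts, including the inputs, at an intersection point. Because (2) has no explicit time dependence, the results are again passes. Their total duration and total cost are unchanged.

Each exchange strictly increases the sum, over all passes, of the product of initial and final heights. There are finitely many matchings of these heights, so the process terminates. At the end, the increasing rearrangement of $(x_0,\dots,x_{N-1})$ is matched with that of $(x_1,\dots,x_N)$. Replacing $x_0$ by $x_N$ moves every order statistic in the same direction. The new defects therefore have one sign, and

$$\sum|\delta|=|x_N-x_0|.$$

Summing (9) over the rearranged passes yields

$$\int_0^{t_N}u^2\ \ge\ bt_N+2\pi aN-\varepsilon(N+t_N)-C|x_N-x_0|.$$

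Divide by $t_N$, let $N\to\infty$, and then let $\varepsilon\to0$. We obtain

$$\mathcal J[u]\ge a\Omega+b. \tag{10}$$

### 3.3. Attainment of the bound

For a proper, lower semicontinuous, superlinear function on the line, the supremum of its affine minorants equals its convex envelope. Each finite value of the envelope is attained by a convex combination of two values of the function [18, Chapters 2 and 3]. Apply this to $\mathcal E_{\rm per}$, extended by $+\infty$ to negative frequencies. Let $\Omega=\lambda\Omega'+(1-\lambda)\Omega''$ be such a combination, and let $u',u''$ be optimal waveforms for $\Omega',\Omega''$.

For $n=1,2,\dots$, apply $u'$ for time $n\lambda$ and then $u''$ for time $n(1-\lambda)$. In each block, the phase advances and the cost differ by $O(1)$ from their mean rates times the block length. Up to time $t$ there are $O(\sqrt t)$ blocks, each of length $O(\sqrt t)$. This input thus entrains the ensemble to $\Omega$ with energy $\lambda\mathcal E_{\rm per}(\Omega')+(1-\lambda)\mathcal E_{\rm per}(\Omega'')$. Together with (10) and Section 3.1, this proves our first result.

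**Theorem 1.** *Consider the ensemble (2), where $Z$ has a zero. For all $0<\omega_1<\omega_2$ and $\Omega>0$,*

$$\mathcal E(\Omega)=\min\big\{\lambda\mathcal E_{\rm per}(\Omega')+(1-\lambda)\mathcal E_{\rm per}(\Omega''):\ \lambda\Omega'+(1-\lambda)\Omega''=\Omega\big\},$$

*where $\lambda\in[0,1]$ and $\Omega',\Omega''\ge0$. When finite, this value is attained by alternating between at most two periodic waveforms. It is finite if $Z$ has finitely many zeros per period.*

*For the ensemble (1), if $\{Z>0\}$ or $\{Z<0\}$ is a single nonempty arc, every optimal 1:1 waveform equals $\alpha R_1-\beta R_2$ on $[0,T]$ for some $\alpha,\beta\ge0$.*

The last statement is the counterpart of (6) at arbitrary amplitude. We next determine conditions under which one waveform suffices.

## 4. Entrainment of an ensemble with small detuning

We now consider (1). Put $\theta=\Omega t$, $u=\Omega w(\theta)$, $d_i=\Delta\omega_i/\Omega$ and $\|w\|^2=\langle w^2\rangle$. Let $I[y]$ be the zero-mean antiderivative of $y-\langle y\rangle$, and define

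$$\Gamma(\sigma,\sigma')=\big\langle Z'Z_\sigma\,I[ZZ_{\sigma'}]\big\rangle,\qquad D(\sigma)=\Gamma(\sigma,\sigma)+\Gamma(0,-\sigma)+\Gamma(-\sigma,0). \tag{11}$$

We call $Z$ *generic* if $Q_*>-Q_0$, if $Q''>0$ at each global minimizer of $Q$, and if one of the following holds:

- the only minimizer is $\sigma_*=\pi$;
- there are exactly two minimizers $\pm\sigma_*$, and they can be labelled so that $D(\sigma_*)<D(-\sigma_*)$.

Appendix A shows that this condition is open and dense. It is not used in Section 4.1.

### 4.1. The exact interaction function

Write a locked solution as $\psi=\theta+\varphi+\xi(\theta)$, with $\xi$ periodic and of mean zero. For relative detuning $d$, equation (1) is equivalent to

$$\xi=I[Z(\theta+\varphi+\xi)w],\qquad d=-\langle Z(\theta+\varphi+\xi)w\rangle .$$

For $\|w\|\le r$, with $r$ small, the first equation is a contraction on the whole space of continuous periodic functions. Its unique solution is smooth in $(w,\varphi)\in L^2\times\mathbb R$, with bounded derivatives of each order. The second equation then reads $d=-L(w,\varphi)$, where $L$ is smooth and

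$$L(w,\varphi)=\langle Z_\varphi w\rangle+\langle Z'_\varphi w\,I[Z_\varphi w]\rangle+O(\|w\|^3). \tag{12}$$

Moreover $L(w(\cdot+s),\varphi+s)=L(w,\varphi)$. Hence $w$ entrains the ensemble if and only if, after a translation of $w$, there is a $\sigma$ with

$$L(w,\sigma)\ge-d_1,\qquad L(w,0)\le-d_2. \tag{13}$$

For small $\mu=(\alpha,\beta)\in\mathbb R^2$, define

$$\Phi(\mu,\sigma)=\max_{\|w\|\le r}\big[2\alpha L(w,\sigma)-2\beta L(w,0)-\|w\|^2\big].$$

The bracket is strictly concave in $w$. Its critical point equation, $w=\alpha\nabla L(w,\sigma)-\beta\nabla L(w,0)$, is a contraction. The maximizer is therefore unique, interior and smooth in $(\mu,\sigma)$, and

$$w(\mu,\sigma)=\alpha Z_\sigma-\beta Z+O(|\mu|^2). \tag{14}$$

Let $B(w)=\langle Z'wI[Zw]\rangle$. By (12), the cubic part of $\Phi$ is $2\alpha B(\alpha Z-\beta Z_{-\sigma})-2\beta B(\alpha Z_\sigma-\beta Z)$. Integration by parts gives $2B(Z)=Q_0^2-\langle Z^4\rangle$. Expanding, we find

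$$\Phi(\mu,\sigma)=(\alpha^2+\beta^2)Q_0-2\alpha\beta Q(\sigma)-C_\sigma(\alpha,\beta)+O(|\mu|^4), \tag{15}$$

where

$$C_\sigma(\alpha,\beta)=(\alpha^3-\beta^3)\big(\langle Z^4\rangle-Q_0^2\big)+2\alpha\beta\big(\alpha D(\sigma)-\beta D(-\sigma)\big). \tag{16}$$

Fix a small square $M=[0,r_0]^2$, and set $W(\mu,\sigma)=-2\alpha d_1+2\beta d_2-\Phi(\mu,\sigma)$. For $\mu\in M$ we have two facts.

**(a)** If $\|w\|\le r$ and (13) holds, then $\|w\|^2\ge W(\mu,\sigma)$. Equality forces $w=w(\mu,\sigma)$.

**(b)** If $\partial_\alpha W\le0$, $\partial_\beta W\le0$ and $\alpha\,\partial_\alpha W=\beta\,\partial_\beta W=0$, then $w=w(\mu,\sigma)$ satisfies (13) and $\|w\|^2=W(\mu,\sigma)$.

Fact (a) follows from the definition of $\Phi$. Fact (b) follows from the identities $\partial_\alpha W=-2(d_1+L(w,\sigma))$ and $\partial_\beta W=2(d_2+L(w,0))$ at $w=w(\mu,\sigma)$.

### 4.2. The optimal 1:1 waveform

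By translation, $\Phi(\alpha,0,\sigma)$ and $\Phi(0,\beta,\sigma)$ do not depend on $\sigma$. Subtracting both from $\Phi$ leaves a smooth function that vanishes on the two axes. Therefore

$$\Phi(\alpha,\beta,\sigma)=\Phi(\alpha,0,0)+\Phi(0,\beta,0)-2\alpha\beta\,\mathcal Q(\mu,\sigma),$$

where $\mathcal Q$ is smooth and, by (15),

$$\mathcal Q(\mu,\sigma)=Q(\sigma)+\alpha D(\sigma)-\beta D(-\sigma)+O(|\mu|^2).$$

Assume now that $Z$ is generic. Each global minimizer of $Q$ continues to a smooth branch of local minimizers of $\mathcal Q(\mu,\cdot)$. For small $\mu$, every global minimizer lies on one of these branches. If there are two, the value on the branch through $\sigma_*$ minus the value on the other is

$$(\alpha+\beta)\big(D(\sigma_*)-D(-\sigma_*)\big)+O(|\mu|^2).$$

This is negative on $M\setminus\{0\}$ when $r_0$ is small. Thus in both cases the branch $\sigma(\mu)$ through $\sigma_*$ is the unique minimizer there. The function $\Phi_*(\mu)=\Phi(\mu,\sigma(\mu))$ is smooth, equals $\max_\sigma\Phi(\mu,\sigma)$ on $M$, and has the expansion (15) with $\sigma=\sigma_*$.

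Let $\varepsilon=\max(|d_1|,|d_2|)$ be small, and define

$$G(d_1,d_2)=\max_{\mu\in M}\big[-2\alpha d_1+2\beta d_2-\Phi_*(\mu)\big]. \tag{17}$$

Since $|Q_*|<Q_0$, the bracket is strongly concave. Its maximizer $\mu_*$ is $O(\varepsilon)$, and is nonzero because $d_1<d_2$.

By (a), every entraining $w$ with $\|w\|\le r$ has $\|w\|^2\ge G$. The same holds when $\|w\|>r$, since $G=O(\varepsilon^2)$. Because $\partial_\sigma\Phi=0$ on the branch, the first-order conditions for (17) are the hypotheses of (b) at $(\mu_*,\sigma(\mu_*))$. Hence

$$\mathcal E_{\rm per}(\Omega)=\Omega^2\,G(\omega_1/\Omega-1,\ \omega_2/\Omega-1). \tag{18}$$

By the equality statement in (a), every optimal waveform is a translate of some $w(\mu_*,\sigma)$ with $\Phi(\mu_*,\sigma)=\Phi_*(\mu_*)$. The two cases of [4] reappear.

*Case I: one component of $\mu_*$ vanishes.* The functions $w(\mu_*,\sigma)$ are all translates of one another.

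*Case II: both components are positive.* Then $\sigma$ minimizes $\mathcal Q(\mu_*,\cdot)$, so $\sigma=\sigma(\mu_*)$.

In either case the optimal waveform is unique up to translation. Comparing (17) with (7), strong concavity gives $\mu_*=(\alpha_0,\beta_0)/\Omega+O(\varepsilon^2)$. Evaluating each objective at the maximizer of the other then gives

$$\mathcal E_{\rm per}(\Omega)=\langle v_*^2\rangle+\Omega^{-1}C_{\sigma_*}(\alpha_0,\beta_0)+O(\Omega^2\varepsilon^4). \tag{19}$$

### 4.3. Optimality among all inputs

Rescale time so that $\omega_2=1$. We claim that there is an $s>0$, depending only on $Z$, such that $\mathcal E_{\rm per}$ is convex on $[1-s,1+s]$ whenever $\omega_1\ge1-s$.

Fix $\Omega_0$ in this interval, and let $(\alpha_*,\beta_*)$ be the corresponding maximizer in (17). For $\Omega$ near $\Omega_0$, use the trial point

$$\mu(\Omega)=\begin{cases}\big(\alpha_*+(\Omega-\Omega_0)/Q_0,\ \beta_*\big)&\text{if }\alpha_*>0,\\[2pt] \big(0,\ \beta_*-(\Omega-\Omega_0)/Q_0\big)&\text{if }\alpha_*=0.\end{cases}$$

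It lies in $M$, because $\mu_*\ne0$. Inserting it in (17) and (18) gives a smooth local minorant of $\mathcal E_{\rm per}$ that touches it at $\Omega_0$. The second derivative of this minorant at $\Omega_0$ is $4/Q_0-2/Q_0+O(s)>0$. So $\mathcal E_{\rm per}$ minus an affine function has no interior local maximum. Since $\mathcal E_{\rm per}$ is continuous by (18), the claim follows.

Now fix a target $\Omega$ for which $\varepsilon$ is much smaller than $s$, and let $\ell$ be a supporting line at $\Omega$ on this interval. We have $0\le\mathcal E_{\rm per}\le C\varepsilon^2$ on $[\Omega-\varepsilon,\Omega+\varepsilon]$. Hence

$$\ell(\Omega')\le C'\varepsilon\big(\varepsilon+|\Omega'-\Omega|\big)\qquad\text{for all }\Omega'.$$

For $|\Omega'-1|\ge s$ and small $\varepsilon$, this is less than the lower bound (5). Thus $\ell\le\mathcal E_{\rm per}$ on all of $[0,\infty)$, and (10) gives $\mathcal E(\Omega)=\mathcal E_{\rm per}(\Omega)$. We have proved the following.

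**Theorem 2.** *Let $Z$ be generic and have a zero. There is an $\varepsilon_0>0$, depending only on $Z$, such that the following holds for (1) whenever $\varepsilon=\max_i|\Delta\omega_i|/\Omega<\varepsilon_0$. The optimal 1:1 waveform $v(\Omega t)$ is unique up to translation, and it has exactly the minimum energy among all entraining inputs. After translation, $\|v-v_*\|=O(\Omega\varepsilon^2)$, and*

$$\mathcal E(\Omega)=\langle v_*^2\rangle+\Omega^{-1}C_{\sigma_*}(\alpha_0,\beta_0)+O(\Omega^2\varepsilon^4).$$

*Here $v_*$ is given by (6), $C_\sigma$ is given by (16), and $\sigma_*$ is the minimizer of $Q$ at which $D$ is smallest.*

When $\sigma_*\neq\pi$, averaging assigns the same energy to the shifts $\sigma_*$ and $-\sigma_*$, a tie observed in [3]. Theorem 2 shows how the unaveraged equation breaks it.

## 5. An ensemble for which 1:1 forcing is not optimal

In the averaged theory, nothing is gained by allowing the input period to be a multiple of $T$ [5]. We show that this fails for (1). Take

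$$Z(\theta)=2\big(\sqrt3\cos\theta+\sqrt2\cos2\theta+\cos3\theta\big). \tag{20}$$

Then $Q(\sigma)=8\cos^2\sigma\,(1+\cos\sigma)-4$, so $Q_0=12$ and $Q_*=-4$. The minimizers are $\sigma_j\in\{\pi,\pm\pi/2\}$, and all are nondegenerate. Appendix B gives

$$D(\pi)=\tfrac{302}5+4\sqrt3\ >\ D(\pm\pi/2)=36\sqrt3-\tfrac{26}5. \tag{21}$$

In this section let $\omega_1=1-\varepsilon$, $\omega_2=1+\varepsilon$ and $\Omega=1+\varepsilon s$, with $|s|\le1/4$. The function $\varepsilon^{-2}W(\varepsilon\nu,\sigma)$ extends smoothly to $\varepsilon=0$. At $\varepsilon=0$ and $\sigma=\sigma_j$ it is strongly concave in $\nu$, with maximum at

$$\nu^0=\tfrac1{16}(1+2s,\ 1-2s).$$

For $\sigma$ near $\sigma_j$ and small $\varepsilon$, this critical point continues smoothly and keeps positive components. By (a) and (b), the critical value of $W$ is the least value of $\|w\|^2$ under (13). At $\varepsilon=0$, the rescaled critical value has a minimum in $\sigma$ at $\sigma_j$, with second derivative $2\nu^0_1\nu^0_2Q''(\sigma_j)>0$. This minimum also continues smoothly. For $\sigma$ outside fixed small neighborhoods of the $\sigma_j$, fact (a) with $\mu=\varepsilon\nu^0$ shows that the energy is larger by at least $c\varepsilon^2$, with $c>0$.

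It follows that $\mathcal E_{\rm per}=\min_j\mathcal E_{\sigma_j}$, where each $\varepsilon^{-2}\mathcal E_{\sigma_j}$ is smooth in $(s,\varepsilon)$. By (15) and (16), as $\varepsilon\to0$,

$$\varepsilon^{-3}\big(\mathcal E_\pi-\mathcal E_{\pm\pi/2}\big)\ \longrightarrow\ \frac{s(1-4s^2)}{512}\big(D(\pi)-D(\pi/2)\big)\qquad\text{in }C^1[-\tfrac14,\tfrac14].$$

For small $\varepsilon$, both differences have positive derivative and change sign. Fix $\Omega$ at the first of their zeros. There $\mathcal E_{\rm per}$ has a corner at which its slope decreases. Hence there are nearby frequencies $\Omega'<\Omega<\Omega''$ whose chord lies strictly below $\mathcal E_{\rm per}(\Omega)$, and Theorem 1 gives $\mathcal E(\Omega)<\mathcal E_{\rm per}(\Omega)$.

A gain is also possible with true phase locking. Let $u',u''$ be optimal waveforms for $\Omega',\Omega''$, with periods $T'>T>T''$. For each, the initial phases of the locked solutions at $\omega_1$ and $\omega_2$ can be chosen as the left and right endpoints of an interval of length close to $\pi/2$, $\pi$ or $3\pi/2$. Call these intervals $J'$ and $J''$. By comparison, one period of $u'$ maps $J'$ into $J'+2\pi$ for every member of the ensemble. The same holds for $u''$ and $J''$.

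We next connect the two intervals. For $\omega=1$, the input $\rho\sin t$ has averaged equation $\dot\varphi=-\sqrt3\rho\sin\varphi$. By the averaging theorem on a finite interval of slow time, there are a fixed small $\rho>0$ and a fixed duration for which this input maps $[-\pi+\frac14,\pi-\frac14]$ into an interval of length less than $\frac12$. Precede it by a pause of at most $2\pi$ that centers $J'$ at $0$ modulo $2\pi$. Follow it by a pause, of length between $1$ and $1+2\pi$, that centers the image in $J''$ modulo $2\pi$.

The image has a margin of at least $\frac14$ at both ends. So for small $\varepsilon$ the inclusion holds for the whole ensemble, even if the last pause is changed by $O(\varepsilon)$. The same construction connects $J''$ to $J'$.

Concatenate $n'$ periods of $u'$, the first connection, $n''$ periods of $u''$, and the second connection. This maps $J'$ into $J'+2\pi N$, where $N-n'-n''$ is a constant. Its duration is

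$$NT+n'(T'-T)-n''(T-T'')+\text{const}.$$

For every large $n'$, choose $n''$ so that this differs from $NT$ by at most $T-T''=O(\varepsilon)$, and absorb the difference in the last pause. Repeating the resulting input keeps $\psi(t)-\Omega t$ bounded for every oscillator. As $n'\to\infty$, its energy tends to the value of the chord at $\Omega$. This proves the following.

**Theorem 3.** *Consider (1) with the PRC (20) and $[\omega_1,\omega_2]=[1-\varepsilon,1+\varepsilon]$. For every sufficiently small $\varepsilon>0$, there are a target $\Omega\in(\omega_1,\omega_2)$, an integer $N$, and an input $u$ of period $2\pi N/\Omega$ such that $\psi(t)-\Omega t$ is bounded for every oscillator and $\mathcal J[u]<\mathcal E_{\rm per}(\Omega)$.*

## 6. Explicit optimal controls at arbitrary detuning

We now solve the problem for two standard models. Here $K(m)$ and $E(m)$ are the complete elliptic integrals, and $\operatorname{sn}(\cdot\,|\,m)$ is the Jacobi function with parameter $m$.

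### 6.1. The sinusoidal PRC

Let $Z=\sin$ in (1). The arithmetic-geometric mean is continuous and strictly increasing in each argument. The intervals $[a,b]$ with $\operatorname{AGM}(a,b)=\Omega$ form a continuous nested family that grows from $\{\Omega\}$ to $(0,\infty)$. Take the smallest one containing $[\omega_1,\omega_2]$. It shares an endpoint with $[\omega_1,\omega_2]$.

Let $(\omega,\tilde\omega)$ be $(a,b)$ or $(b,a)$, and put

$$c=\tilde\omega^2-\omega^2,\qquad s(\psi)=\sqrt{\omega^2+c\sin^2\psi},\qquad p=\frac{c}{s+\omega}.$$

Then $p^2\sin^2\psi+2\omega p=c$. Along any trajectory of the oscillator $\omega$, therefore,

$$u^2=(u-p\sin\psi)^2+2p(\psi)\dot\psi-c .$$

Every input that gives this oscillator mean frequency $\Omega$ thus has energy at least $2\Omega\langle p\rangle-c$. The choice $u=p\sin\psi$ gives $\dot\psi=s(\psi)$, whose frequency is $\operatorname{AGM}(a,b)=\Omega$ by Gauss's formula. So it attains the bound.

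For this input, differentiation gives $\dot u=\omega p\cos\psi$, and hence

$$4\dot u^2=\big((b-a)^2-u^2\big)\big((b+a)^2-u^2\big).$$

With $\psi(0)=0$ we have $u(0)=0$ and $\dot u(0)=c/2$. Since $u$ is analytic, it equals $\pm u_*$, with $u_*$ as in (22) below. The function $-u_*$ is a half-period translate of $u_*$. So the single waveform $u_*$ locks both $a$ and $b$, and is optimal for each. It entrains all of $[a,b]$ by (3), and the shared endpoint shows that it is optimal for the ensemble.

**Theorem 4.** *Consider (1) with $Z=\sin$, for any $0<\omega_1<\omega_2$ and $\Omega>0$. Let $[a,b]$ be the smallest interval containing $[\omega_1,\omega_2]$ with $\operatorname{AGM}(a,b)=\Omega$, and let $m=(b-a)^2/(b+a)^2$. Then*

$$u_*(t)=(b-a)\operatorname{sn}\big(\tfrac12(a+b)t\,\big|\,m\big) \tag{22}$$

*is optimal among all entraining inputs, and $\mathcal E(\Omega)=(a+b)^2\big(1-E(m)/K(m)\big)$.*

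### 6.2. The theta neuron

The theta neuron [19] is

$$\dot\psi=1-\cos\psi+(1+\cos\psi)(\eta+u),\qquad \eta\in[\eta_1,\eta_2],\quad 0<\eta_1<\eta_2. \tag{23}$$

It has the form (2) with $\omega=2\sqrt\eta$. The substitution $\tan(\psi/2)=-\dot y/y$ turns it into $-\ddot y+qy=\eta y$, where $q=-u$. Spikes correspond to zeros of $y$.

We use the following facts about the quasimomentum $k$, per unit length, of a real periodic potential $q$ [17, 20].

- It is analytic in the upper half-plane and continuous on its closure, and $\operatorname{Im}k\ge0$. On the spectrum, $\operatorname{Im}k=0$.
- For real $x$, $\operatorname{Re}k(x)$ is $\pi$ times the density of zeros of a real solution. It is nondecreasing in $x$ and continuous in $q\in L^2$. It is zero below the spectrum, and equals $\pi$ divided by the period on the first gap.
- For smooth $q$, uniformly as $z\to\infty$ in the closed upper half-plane,

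$$k(z)=\sqrt z-\frac{\langle q\rangle}{2\sqrt z}-\frac{\langle q^2\rangle}{8z^{3/2}}+O(|z|^{-2}). \tag{24}$$

Formula (24) follows from Theorem 1.1 of [20] after a rescaling and a shift of the spectral parameter, since the gaps of a smooth potential shrink faster than any power. By the second fact, the neuron $\eta$ has mean frequency $2\operatorname{Re}k(\eta)$.

For $m\in(0,1)$ put $\kappa=\Omega K(m)/\pi$. Choose the least $m$ for which

$$m\kappa^2\ge\eta_2-\eta_1,\qquad(1-2m)\kappa^2\le\eta_1,\qquad(1+m)\kappa^2\ge\eta_2. \tag{25}$$

All three inequalities hold near $m=1$, and the first fails near $m=0$. So this $m$ exists, and at least one inequality is an equality. Define

$$A=\max(0,\kappa^2-\eta_1),\qquad u_*(t)=A-2m\kappa^2\operatorname{sn}^2(\kappa t\,|\,m). \tag{26}$$

The classical one-gap Lamé potential $q_*=-u_*$ has period $2\pi/\Omega$ and spectrum $[\lambda_0,\lambda_1]\cup[\lambda_2,\infty)$, where

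$$\lambda_0=m\kappa^2-A,\qquad\lambda_1=\kappa^2-A,\qquad\lambda_2=(1+m)\kappa^2-A .$$

By (25), $[\eta_1,\eta_2]\subset[\lambda_1,\lambda_2]$. The quasimomentum $k_*$ of $q_*$ has real part $\Omega/2$ there, so $u_*$ entrains the ensemble.

To prove optimality, put $c=(\lambda_1+\lambda_2-\lambda_0)/2=\lambda_1+A/2$, and define, with principal square roots,

$$S(z)=\frac{(z-c)\sqrt{z-\lambda_0}}{\sqrt{z-\lambda_1}\sqrt{z-\lambda_2}}=\sqrt z\,\big(1+O(|z|^{-2})\big).$$

On the real axis, $S=|S|$ on the spectrum of $q_*$, and $S=i|S|$ below $\lambda_0$. On the gap, $S(x)=i(c-x)\rho(x)$ with $\rho$ positive and integrable.

For a smooth potential $q$ of any period, (24) gives

$$(k-k_*)S=-\frac{\langle q\rangle-\langle q_*\rangle}{2}-\frac{\langle q^2\rangle-\langle q_*^2\rangle}{8z}+O(|z|^{-3/2}).$$

Integrate around a large upper half-disc and take imaginary parts. The real constant term contributes nothing, and we obtain

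$$\frac\pi8\big(\langle q^2\rangle-\langle q_*^2\rangle\big)=\int_{-\infty}^{\lambda_0}|S|\operatorname{Re}k\,dx+\int_{[\lambda_0,\lambda_1]\cup[\lambda_2,\infty)}|S|\operatorname{Im}k\,dx+\int_{\lambda_1}^{\lambda_2}\Big(\operatorname{Re}k-\frac\Omega2\Big)(c-x)\rho\,dx. \tag{27}$$

The first two integrals are nonnegative. The inequality obtained by dropping them extends to periodic $q\in L^2$ by approximation.

Suppose that a periodic input $u=-q$ entrains the ensemble to $\Omega'\ge0$, so that $\operatorname{Re}k=\Omega'/2$ on $[\eta_1,\eta_2]$. We check that $(\operatorname{Re}k-\Omega'/2)(c-x)\ge0$ on $[\lambda_1,\lambda_2]$.

*Case I: the second or third inequality in (25) is an equality.* If the second is, then $A=2m\kappa^2$, $\lambda_1=\eta_1$ and $c=\lambda_2$. Both factors are nonnegative, by monotonicity of $\operatorname{Re}k$. If the third is, then $A=0$, $\lambda_2=\eta_2$ and $c=\lambda_1$, and both factors are nonpositive.

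*Case II: the first inequality is an equality.* Then $[\lambda_1,\lambda_2]=[\eta_1,\eta_2]$, and the first factor vanishes.

Consequently,

$$\mathcal E_{\rm per}(\Omega')\ \ge\ \langle u_*^2\rangle+\frac4\pi(\Omega'-\Omega)\int_{\lambda_1}^{\lambda_2}(c-x)\rho\,dx\qquad\text{for all }\Omega'\ge0 .$$

The right side is affine in $\Omega'$, so (10) gives $\mathcal E(\Omega)\ge\langle u_*^2\rangle$. The standard mean values of $\operatorname{sn}^2$ and $\operatorname{sn}^4$ evaluate this energy.

**Theorem 5.** *Consider the ensemble (23), for any $0<\eta_1<\eta_2$ and $\Omega>0$. The input (26), with $m$ the least solution of (25), is optimal among all entraining inputs. With $\chi=E(m)/K(m)$,*

$$\mathcal E(\Omega)=A^2-4A\kappa^2(1-\chi)+\tfrac43\kappa^4\big(2+m-2(1+m)\chi\big).$$

## 7. Conclusions

For a PRC with a zero, minimum-energy entrainment of the unaveraged ensemble by arbitrary inputs reduces exactly to the 1:1 problem and a convex envelope. One periodic waveform suffices for generic PRCs at small detuning, where the formula of Zlotnik and Li is the leading term. One waveform also suffices at every detuning for the two models of Section 6. It does not suffice in general.

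For a general PRC at large detuning, we have not obtained a closed formula for $\mathcal E_{\rm per}$. Our theorems also concern scalar phase equations. In a higher-dimensional model such as the Hodgkin–Huxley system, deviations from the limit cycle can contribute to the correction in (19), and we do not treat that case.

## Appendix A. Generic phase response curves

Since $Q''(\sigma)=-\langle Z'Z'_\sigma\rangle$, the functions $Q$, $Q'$, $Q''$ and $D$ depend continuously on $Z$ in the $C^1$ norm. Together with the evenness of $Q$, this shows that genericity is an open condition.

To prove density in $C^\infty$, start from a real trigonometric polynomial $Z=\sum_{|k|\le n}z_ke^{ik\theta}$, with $n\ge2$ and all $z_k\ne0$. Then $Q_*>-Q_0$, because $z_0\ne0$. Also $Q(\sigma)=P(\cos\sigma)$ for a polynomial $P$ of degree $n$. Every nearby polynomial of degree $n$ can be obtained by slightly changing the $|z_k|$.

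Let $y_0\in[-1,1)$ minimize $P$ on $[-1,1]$. If $y_0=-1$, add a small positive multiple of $1+y$ to $P$. This makes $\pi$ the unique minimizer of $Q$, and it is nondegenerate. Otherwise, add a small positive multiple of $(y-y_0)^2$, and then a much smaller multiple of $y$. This produces exactly two nondegenerate minimizers $\pm\sigma_*$, with $\sin n\sigma_*\ne0$.

It remains to arrange that $D(\sigma_*)\neq D(-\sigma_*)$. From (11),

$$D(\sigma)=\sum_{\substack{k_1+k_2+k_3+k_4=0\\k_3+k_4\ne0}}\frac{k_1\,z_{k_1}z_{k_2}z_{k_3}z_{k_4}}{k_3+k_4}\big(e^{i(k_2+k_4)\sigma}+e^{-ik_4\sigma}+e^{-ik_2\sigma}\big).$$

Add $2\operatorname{Re}(ce^{3in\theta})$ to $Z$. This changes $Q$ and $\sigma_*$ by $O(|c|^2)$. The terms of $D$ that are linear in $c,\bar c$ come from the permutations of $\pm(3n,-n,-n,-n)$, and their sum is

$$-4\operatorname{Re}\big[cz_{-n}^3\big(e^{-2in\sigma}+2e^{in\sigma}\big)\big].$$

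So $D(\sigma_*)-D(-\sigma_*)$ changes by

$$16\operatorname{Im}(cz_{-n}^3)\,\sin n\sigma_*\,(1-\cos n\sigma_*)+O(|c|^2).$$

Suitable arbitrarily small values of $c$ make it nonzero.

## Appendix B. The constants in the example

The PRC (20) is even, so $D$ is even. Let $p_n(\sigma)$ and $ir_n(\sigma)$ be the $n$th Fourier coefficients of $ZZ_\sigma$ and $Z'Z_\sigma$. Then

$$p_n=\sum_kz_{n-k}z_ke^{ik\sigma},\qquad r_n=\sum_k(n-k)z_{n-k}z_ke^{ik\sigma},\qquad\Gamma(\sigma,\sigma')=-2\operatorname{Re}\sum_{n=1}^6\frac{\overline{r_n(\sigma)}\,p_n(\sigma')}{n}.$$

Replacing $\sigma$ by $-\sigma$ conjugates $p_n$ and $r_n$, and $r_n(0)=np_n(0)/2$. With $a=\sqrt3$ and $b=\sqrt2$, the coefficients are as follows.

| $n$ | $p_n(0)$ | $p_n(\pi)$ | $r_n(\pi)$ | $p_n(\pi/2)$ | $r_n(\pi/2)$ |
|---|---|---|---|---|---|
| 1 | $2b(a+1)$ | $0$ | $b(5-3a)$ | $-b(a+1)(1+i)$ | $b(a-3)+2ib(1-a)$ |
| 2 | $3+2a$ | $-3-2a$ | $-3-2a$ | $i(3-2a)$ | $i(3-2a)$ |
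| 3 | $2ab$ | $0$ | $-ab$ | $ab(i-1)$ | $ab(2i-1)$ |
| 4 | $2+2a$ | $2-2a$ | $4-4a$ | $-2$ | $-4+2ia$ |
| 5 | $2b$ | $0$ | $b$ | $-b(1+i)$ | $-b(3+2i)$ |
| 6 | $1$ | $-1$ | $-3$ | $-i$ | $-3i$ |

The three terms in (11) give

$$D(\pi)=(-38-4a)+(30+12a)+\big(\tfrac{342}5-4a\big),$$

$$D(\pi/2)=(-58+4a)+(36+12a)+\big(\tfrac{84}5+20a\big),$$

which are the values in (21).
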